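\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\dnn}{d_{\mathrm{nn}}}

\title{Cross-Cluster Suppression in Polarized Ensemble Kalman Inversion:\\
A Short Proof from a Single Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble can locate several solutions of an inverse problem if the particles
near one solution are left undisturbed by those near another. For polarized
ensemble Kalman inversion (PEKI), Yang and Wu proved this in non-asymptotic form:
deleting all other clusters changes a particle's covariances, Kalman gain, and
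update by an exponentially small amount. We give a simpler proof of their full
result. When a covariance is centered at its cluster-restricted value, all pairs
of particles inside the cluster cancel, and a union bound controls the rest. The
gain bound is the same estimate applied to regression residuals. No difference of
quotients or of matrix inverses has to be estimated. The argument slightly
improves the original bounds and also gives a version with no nondegeneracy
condition. A three-particle example shows that the exponent in that version is
optimal.
\end{abstract}

\section{Introduction}

Indirect and noisy measurements can often be explained by several well-separated
parameter values. Ensemble Kalman inversion (EKI)~\cite{ILS} fits such data without
derivatives of the forward model, but it moves every particle with one common gain
and so mixes information from different solutions. A remedy is to give each
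particle its own covariances, in which distant particles carry little
weight~\cite{RW,Wacker}.

Yang and Wu~\cite{YW} analyzed a discrete method of this kind, polarized ensemble
Kalman inversion (PEKI), at finite ensemble size and finite polarization radius.
Their main theoretical result is the suppression of cross-cluster interactions,
stated in three parts as Propositions~3.5 and~3.6 and Corollary~3.7 of~\cite{YW}.
It compares the update of a particle with the update computed from its own cluster
alone. That other clusters receive little weight is immediate. The work lies in
passing to the covariances and the gain, because deleting particles changes the
local means, the covariance denominator, and the inverted matrix all at once.

In this work, we obtain both passages from one cancellation. The contributions are
these:
\begin{itemize}
\item We give a short, self-contained proof of every inequality in the result of
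Yang and Wu, under the same hypotheses and for an arbitrary forward map.
\item The proof removes a factor from their covariance, gain, and update bounds.
One further line gives a bound that needs no assumption on the covariance
denominator, and we show that its exponent is attained.
\end{itemize}

Section~\ref{sec:related} describes the earlier proof and the origin of our tools.
Section~\ref{sec:method} sets up PEKI and states the bounds.
Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusions}
summarizes. The complete proof is in Appendix~\ref{app:proof}.

\section{Related Work}\label{sec:related}

\subsection{Distance-weighted updates in ensemble Kalman methods}

Particle-dependent kernel weights were used for sampling by Reich and
Weissmann~\cite{RW}, for consensus-based dynamics by Bungert, Roith, and
Wacker~\cite{BRW}, and for inversion by Wacker~\cite{Wacker}. The cluster-separation
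bounds are due to Yang and Wu, and theirs is the only earlier proof we know. We
compare with the concise version in~\cite[Appendix~A]{YW}; we have not consulted
the longer version in their supplement.

That proof writes a covariance as a quotient of two sums over pairs of particles.
It splits the numerator and the denominator into inside and outside parts,
estimates the parts, and subtracts the full and restricted quotients over a common
denominator. A second argument then handles the gain. It splits the gain difference
into two terms, expands a difference of inverses by the resolvent identity, and
inserts two covariance bounds.

We keep two elementary ingredients of~\cite{YW}, and prove both again: the bound on
the outside weight and the use of pairs. One centered sum replaces the calculation
with quotients, and a substitution in the resulting estimate replaces the second
argument.

\subsection{Other perturbation results for covariances and gains}

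The sample variance is classically an average over pairs~\cite{Hoeffding}; the
weighted form is \cite[Lemma~A.1]{YW}. Continuity of the Kalman gain was proved
through the resolvent identity by Kwiatkowski and Mandel~\cite[Lemma~4.1]{KM}; see
also~\cite{AS}. We use another standard device, which is to insert one gain into
the linear equation that defines the other. It appears, for example, in the proof
of \cite[Proposition~1]{JTM}. Expressing the effect of deleted data through
residuals is likewise familiar from regression diagnostics~\cite{Cook}. Our
observation is that these devices make the PEKI gain bound a case of the covariance
bound, with exactly the constant of~\cite{YW}.

\section{Methodology}\label{sec:method}

\subsection{The polarized update}

Let $\theta_1,\dots,\theta_J\in\mathbb R^{d_\theta}$ be the ensemble at some
iteration, and let $g_j=\mathcal G(\theta_j)\in\mathbb R^{d_y}$, where $\mathcal G$
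is any forward map. We fix a target particle $i$ and omit both the target and the
iteration from the notation. Vectors carry the Euclidean norm and matrices the
spectral norm. Given a matrix $M\succ0$ and a polarization radius $\kappa>0$, set
\[
  d_j:=\|M^{1/2}(\theta_j-\theta_i)\|,\qquad
  u_j:=\exp\Bigl(-\frac{d_j^2}{2\kappa^2}\Bigr),\qquad
  w_j:=\frac{u_j}{\sum_\ell u_\ell},\qquad
  D:=1-\sum_j w_j^2 .
\]
For any two families of vectors $x=(x_j)_{j=1}^J$ and $z=(z_j)_{j=1}^J$, define the
local mean, the local covariance, and the diameter by
\[
  \bar x:=\sum_j w_jx_j,\qquad
  C^{xz}:=\frac1D\sum_j w_j(x_j-\bar x)(z_j-\bar z)^\top,\qquad
  R_x:=\max_{p,q}\|x_p-x_q\| .
\]
The PEKI gain and update are
\[
  K:=C^{\theta g}(C^{gg}+\Sigma)^{-1},\qquad
  \theta^+:=\theta_i+K\rho,\qquad \rho:=y^{(i)}-g_i .
\]
Here $y^{(i)}$ is the observation assigned to particle $i$, perturbed or not, and
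$\Sigma$ is any symmetric positive definite matrix. In~\cite{YW}, $\Sigma$ is the
regularized noise covariance $R_N$.

\subsection{Restriction to a cluster}

Let $I_r\subset\{1,\dots,J\}$ contain $i$ and have $J_r$ elements, where
$2\le J_r<J$. The leakage, the distance to the other clusters, and the associated
exponential scale are
\[
  \varepsilon:=\sum_{j\notin I_r}w_j,\qquad
  \dout:=\min_{j\notin I_r}d_j,\qquad
  \tau:=(J-J_r)\exp\Bigl(-\frac{\dout^2}{2\kappa^2}\Bigr).
\]
Deleting the particles outside $I_r$ leaves the normalized weights
$v_j:=w_j/(1-\varepsilon)$, $j\in I_r$. We write $D_r$, $C_r^{xz}$, $K_r$, and
$\theta_r^+$ for the quantities above computed from these weights, with the same
$\Sigma$ and $\rho$. Both $D$ and $D_r$ are positive, because all weights are
positive and $J_r\ge2$. As in~\cite{YW}, put
\[
  \mu:=\lambda_{\min}(\Sigma),\qquad
  B:=\frac{2R_\theta R_g}{\mu}+\frac{R_\theta R_g^3}{\mu^2}.
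\]

\subsection{Properties of the restriction}

Every discrepancy below is controlled by the ratio $\varepsilon/D$. We first bound
this ratio, then the covariances and the gain, and then the update. Finally, we
treat small polarization radii.

\subsubsection{Cross-cluster suppression}

\begin{proposition}[Weight of the other clusters]\label{prop:weights}
We have
\begin{equation}\label{eq:leak}
  \varepsilon\le\frac{\tau}{1+\tau}
  =\frac{J-J_r}{J-J_r+\exp\bigl(\dout^2/(2\kappa^2)\bigr)}\le\tau
\end{equation}
and
\begin{equation}\label{eq:ratio}
  \frac{\varepsilon}{D}\le\frac{\varepsilon}{(1-\varepsilon)D_r}\le\frac{\tau}{D_r}.
\end{equation}
\end{proposition}

\begin{proposition}[Decoupling of covariances and gains]\label{prop:main}
For all families $x$ and $z$,
\begin{equation}\label{eq:cov}
  \|C^{xz}-C_r^{xz}\|\le 2R_xR_z\,\frac{\varepsilon}{D}.
\end{equation}
Moreover,
\begin{equation}\label{eq:gain}
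  \|K-K_r\|\le B\,\frac{\varepsilon}{D}.
\end{equation}
\end{proposition}

\begin{corollary}[The bounds of Yang and Wu]\label{cor:YW}
Let $\delta:=\varepsilon/\bigl((1-\varepsilon)^2D_r\bigr)$. Then
\begin{gather}
  \|C^{\theta g}-C_r^{\theta g}\|\le2R_\theta R_g\,\delta,\qquad
  \|C^{gg}-C_r^{gg}\|\le2R_g^2\,\delta,\qquad
  \|K-K_r\|\le B\delta,\label{eq:YW1}\\
  \|\theta^+-\theta_r^+\|\le B\delta\,\|\rho\|
  \le\frac{B}{D_r}\,\tau(1+\tau)\,\|\rho\|.\label{eq:YW2}
\end{gather}
These inequalities remain true when $(1-\varepsilon)^2$ is replaced by
$1-\varepsilon$ in $\delta$ and the factor $1+\tau$ is deleted.
\end{corollary}

Displays \eqref{eq:leak}, \eqref{eq:YW1}, and \eqref{eq:YW2} are, respectively,
Proposition~3.5, Proposition~3.6, and Corollary~3.7 of~\cite{YW}. They show that,
with the other factors bounded, the discrepancies are
$O(e^{-\dout^2/(2\kappa^2)})$ as long as $D_r$ stays away from zero.

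\begin{remark}[Linear forward maps]
The two cross-cluster estimates that Yang and Wu give for
$\mathcal G(\theta)=A\theta$ follow as well. Taking
$x_j=z_j=\Sigma^{-1/2}A\theta_j$ in \eqref{eq:cov} shows that the scaled
observation covariance changes by at most
$2\|\Sigma^{-1/2}A\|^2R_\theta^2\,\delta$. This is the loss of contraction margin in
\cite[Proposition~3.9]{YW}. Averaging the first inequality of \eqref{eq:YW2} over
the targets $i\in I_r$, with unperturbed observations, gives
\cite[Corollary~3.13]{YW}.
\end{remark}

\subsubsection{Small polarization radius}

For a fixed ensemble of distinct particles, $v_i\to1$ and hence $D_r\to0$ as
$\kappa\to0$. It is therefore useful to have a bound in which $D_r$ does not
appear.

\begin{corollary}[Suppression without nondegeneracy]\label{cor:gap}
Let $\dnn:=\min_{j\in I_r\setminus\{i\}}d_j$. The ratio in \eqref{eq:cov} and
\eqref{eq:gain} satisfies
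\begin{equation}\label{eq:gap}
  \frac{\varepsilon}{D}\le(J-J_r)\exp\Bigl(-\frac{\dout^2-\dnn^2}{2\kappa^2}\Bigr).
\end{equation}
\end{corollary}

Thus exponential decoupling as $\kappa\to0$ requires only that one other member of
the cluster be closer to the target than every outside particle.

\section{A Three-Particle Example}\label{sec:example}

We show that the exponent in \eqref{eq:gap} is attained by the discrepancies
themselves. In one dimension, take $\mathcal G(\theta)=\theta$ and $M=\Sigma=1$. Let
$(\theta_1,\theta_2,\theta_3)=(0,a,b)$ with $0<a<b$, and let $i=1$ and
$I_r=\{1,2\}$. Then $\dnn=a$ and $\dout=b$. Write $C=C^{\theta g}=C^{gg}$. We have
$C_r=a^2/2$, and identity \eqref{eq:cancel} below gives
\[
  C-C_r=\frac{u_3(b^2-a^2)+u_2u_3\bigl((b-a)^2-a^2\bigr)}{2(u_2+u_3+u_2u_3)} .
\]
As $\kappa\to0$, both $u_2$ and $u_3/u_2$ tend to zero. Therefore
\[
  C-C_r\sim\frac{b^2-a^2}{2}\exp\Bigl(-\frac{b^2-a^2}{2\kappa^2}\Bigr),\qquad
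  K-K_r=\frac{C-C_r}{(1+C)(1+C_r)}\sim\frac{C-C_r}{(1+a^2/2)^2}.
\]
For fixed $\rho\ne0$, the update discrepancy thus decays in $1/\kappa^2$ at exactly
the rate $(\dout^2-\dnn^2)/2$. When $\dnn\ll\dout$, this is close to the rate
$\dout^2/2$ reported in the experiments of~\cite{YW}.

\section{Conclusions}\label{sec:conclusions}

The cross-cluster bounds of Yang and Wu follow from one estimate. The pairs inside a
cluster contribute nothing to the centered covariance, and the other pairs have
total weight at most $2\varepsilon$. Because this holds for arbitrary families of
vectors, it applies to the residuals of the restricted gain and so controls the
Kalman update. Like the original bounds, ours concern a single step and make no
claim that clusters persist over many iterations.

\appendix

\section{Proof of cross-cluster suppression}\label{app:proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
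Since $i\in I_r$ and $u_i=1$,
\[
  \frac{\varepsilon}{1-\varepsilon}
  =\frac{\sum_{j\notin I_r}u_j}{\sum_{j\in I_r}u_j}\le\tau .
\]
This gives \eqref{eq:leak} and the second inequality of \eqref{eq:ratio}. The first
holds because $w_j\le v_j$ on $I_r$, so that
$D=\sum_jw_j(1-w_j)\ge\sum_{j\in I_r}w_j(1-v_j)=(1-\varepsilon)D_r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $F_{pq}:=\frac12(x_p-x_q)(z_p-z_q)^\top$, so that $F_{pp}=0$ and
$\|F_{pq}\|\le\frac12R_xR_z$. Expanding the products gives
\[
  \sum_{p\ne q}w_pw_qF_{pq}=\sum_pw_px_pz_p^\top-\bar x\bar z^\top=D\,C^{xz},
  \qquad \sum_{p\ne q}w_pw_q=D .
\]
So $C^{xz}$ is the mean of the $F_{pq}$, $p\ne q$, with weights proportional to
$w_pw_q$. Since $v$ is proportional to $w$ on $I_r$, the matrix $C_r^{xz}$ is the
same mean taken over the pairs inside $I_r$. In particular,
$\|C_r^{xz}\|\le\frac12R_xR_z$. Weighted deviations from a mean sum to zero, so the
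pairs inside $I_r$ cancel when we center at $C_r^{xz}$:
\begin{equation}\label{eq:cancel}
  D\,(C^{xz}-C_r^{xz})=\sum_{p\ne q}w_pw_q\,(F_{pq}-C_r^{xz})
  =\sum_{\substack{p\ne q\\ p\notin I_r\text{ or }q\notin I_r}}
   w_pw_q\,(F_{pq}-C_r^{xz}).
\end{equation}
The remaining weights sum to at most $2\varepsilon$, and each bracket has norm at
most $R_xR_z$. This proves \eqref{eq:cov}.

Now take the residuals $e_j:=\theta_j-K_rg_j$, $1\le j\le J$. Covariances are
linear in their first argument, so the definition of $K_r$ reads
$K_r\Sigma=C_r^{\theta g}-K_rC_r^{gg}=C_r^{eg}$. Hence
\[
  (K-K_r)(C^{gg}+\Sigma)=C^{\theta g}-K_rC^{gg}-K_r\Sigma=C^{eg}-C_r^{eg}.
\]
Both $C^{gg}+\Sigma$ and $C_r^{gg}+\Sigma$ are symmetric with eigenvalues at least
$\mu$. Thus $\|K_r\|\le R_\theta R_g/(2\mu)$, and \eqref{eq:cov} with
$R_e\le R_\theta+\|K_r\|R_g$ yields
\[
  \|K-K_r\|\le\frac{2R_eR_g}{\mu}\,\frac{\varepsilon}{D}
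  \le\frac{2R_g}{\mu}\Bigl(R_\theta+\frac{R_\theta R_g^2}{2\mu}\Bigr)
  \frac{\varepsilon}{D}=B\,\frac{\varepsilon}{D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:YW}]
Since $\theta^+-\theta_r^+=(K-K_r)\rho$, inserting \eqref{eq:ratio} into
Proposition~\ref{prop:main} gives the sharper form. The displayed form follows
because $1\le(1-\varepsilon)^{-1}\le1+\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Choose $k\in I_r\setminus\{i\}$ with $d_k=\dnn$. The largest weight is $w_i$, so
$D\ge1-w_i\ge w_k$. Hence $\varepsilon/D\le\sum_{j\notin I_r}u_j/u_k\le\tau/u_k$,
which is \eqref{eq:gap}.
\end{proof}

\end{document}
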